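\documentclass[preprint]{elsarticle}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fs}[2]{\lVert #1\rVert_{[#2]}}

\begin{document}

\begin{frontmatter}

\title{Testing for Regression and Monotone Trend\\ under Stationarity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

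\begin{abstract}
This paper considers observations $Y_t=X_t+\lambda_t$, where $\lambda$ is a fixed sequence and the noise $X$ is strictly stationary with unknown law. We show that a given $\lambda$ can be consistently detected in every such noise, with no mixing or moment conditions, if and only if it is not the sequence of Fourier coefficients of a finite measure. When it is such a sequence, a single test can detect it in every noise in which a statistician knowing the noise law could do so, if and only if the measure has no atoms. In particular, for any given monotone trend, centered at its limit if it is bounded, ignorance of the noise law costs nothing in terms of consistency. We also treat monotone trends of unknown shape. One test detects all unbounded trends. If the noise has summable mixing coefficients, it also detects all trends whose distance from their limit is at least of a prescribed order $c_t$ with $\sum c_t^2=\infty$, and this condition is sharp for i.i.d.\ Gaussian noise. These tests control the Type 1 error for every stationary noise, at all sample sizes simultaneously. The optimality results concern consistency, not local power.
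\end{abstract}

\end{frontmatter}

\section{Introduction}

Whenever a regression or a trend is fitted to data collected over time, one must decide whether the fitted pattern could have been produced by the noise. The usual tests answer this question by estimating the variance of a least squares coefficient, and so they require the noise to have moments and to forget its past quickly enough. Such conditions are hard to check, above all when a trend is suspected, since a slow trend and persistent noise look much alike. We ask what remains possible when all of them are dropped. Suppose that
\begin{equation}\label{model}
Y_t=X_t+\lambda_t,\qquad t=1,2,\dots,
\end{equation}
where $\lambda=(\lambda_t)$ is a fixed sequence and $X$ is only known to be strictly stationary. We wish to test
$$
H_0:\ \{Y_t\}\text{ is stationary.}
$$
If $\lambda_t=z_t^T\beta$ for fixed regressors $z_t$, this is a test of $\beta=0$. If $\lambda$ is monotone, it is a test for monotone trend. In both cases an intercept is absorbed into $X$.

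Our starting point is the work of Romano and Tirlea \cite{rt}. They construct least squares permutation tests for both problems, which are exact under exchangeability and asymptotically valid under moment and $\alpha$-mixing conditions; see also \cite{rt2}. In their Section 4.2 they identify (\ref{model}) as the more natural model for monotone trend. They then show that the least squares permutation distribution can degenerate in that model, and work instead with triangular arrays $\lambda_{n,t}=g(t/n)$. This leaves two questions. Which sequences $\lambda$ can be detected in (\ref{model})? And how much must be known about the noise in order to detect them?

When the noise law is known, the first question is classical. For i.i.d.\ noise with finite Fisher information, the criterion is $\sum\lambda_t^2=\infty$ \cite{kakutani,shepp}. For Gaussian noise it is a spectral condition going back to \cite{grenander}. Consistency of least squares is studied in \cite{gr,lrw}. When the dependence is unknown, \cite{bgw} show that a small monotone trend in (\ref{model}) imitates the Hurst effect, and \cite{kunsch} studies how to tell such a trend from long-range dependence. P\"otscher and Preinerstorfer \cite{pp,pp2} give conditions on the design for finite-sample size control over all stationary Gaussian errors, and find that many trend tests have severe size distortions. Shift tests \cite{harris,yaozhou} are valid in finite samples under stationarity, but concern the independence of two series. In \cite{ryabko}, both hypotheses consist of stationary laws.

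To our knowledge, neither question has been answered for arbitrary stationary noise. We answer both, for every given sequence $\lambda$. Call $\lambda$ a \emph{Fourier--Stieltjes sequence} if $\lambda_t=\int e^{\ii t\theta}\nu(\mathrm d\theta)$ for all $t\ge1$, for some finite complex measure $\nu$ on the circle. There are exactly three cases.
\begin{enumerate}
\item If $\lambda$ is not a Fourier--Stieltjes sequence, one explicit test detects it in every stationary noise.
\item If it is, and $\nu$ has no atoms, some Gaussian noise hides it. Nevertheless, one test detects it in every noise in which it could be detected by an \emph{oracle}, that is, by a statistician who knows the noise law.
\item If $\nu$ has an atom, no valid test matches the oracle.
\end{enumerate}
The tests in the first two cases have level $\alpha$ for every stationary noise, even if they are applied after each new observation. The negative statements hold even for tests which are only required to be asymptotically valid for each ergodic noise separately. A monotone sequence, centered at its limit if it is bounded, never falls in the third case. Thus, in the model set aside in \cite{rt}, a test can guard against every form of stationary dependence without losing consistency against a given trend.

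Some intuition may be helpful. The variance of a linear statistic $\sum w_tX_t$ is at most $\var(X_1)\sup_\theta|\sum w_te^{\ii t\theta}|^2$. By the duality theorem of Bochner and Eberlein \cite{eberlein}, this bound can be made small subject to $\sum w_t\lambda_t=1$ exactly when $\lambda$ is not a Fourier--Stieltjes sequence. So if a bound on the variance is known, the criterion in the first case follows from classical facts. The difficulty is that the variance is unknown and may be infinite. We apply the bounded function $f(x)=x/(1+x^2)$ to the data at a sequence of scales. Since $f$ vanishes at zero and at infinity, the total null variance over all scales is bounded by an absolute constant. Since $f$ is analytic and the Fourier--Stieltjes norm is submultiplicative, the signal survives the transformation.

The second case needs a different idea. There $\lambda_t$ is small for most $t$, so the later observations show what the noise looks like, and the beginning of the record can be compared with them. But the ergodic theorem has no rate, so one never knows whether the noise law has been learned. We show that this is unnecessary. If the decision to try a candidate test is averaged over many time scales, its empirical error rate bounds its true contribution to the error, uniformly over all stationary laws.

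Section \ref{sec.prelim} contains definitions and two classical lemmas. Section \ref{sec.reg} establishes the three cases, together with a criterion for consistent estimation of regression coefficients. Section \ref{sec.mono} treats monotone trends, including trends of unknown shape and noise with long memory. All proofs are given in the supplement at the end of the paper.

\section{Preliminaries}\label{sec.prelim}

Let $\cS$ be the set of laws on $\rr^\nn$ of strictly stationary sequences. If $X$ has law $P$, let $P_\lambda$ be the law of $X+\lambda$. We write $P\phi=\int\phi\dd P$, and $\lVert\cdot\rVert_2$ for the $L^2$-norm of a random variable. The symbol $\perp$ denotes mutual singularity.

We use a weak notion of validity for negative results and a strong one for positive results. A sequence of tests $\phi_n=\phi_n(Y_1,\dots,Y_n)\in[0,1]$ has \emph{asymptotic level} $\alpha$ if $\limsup_nP\phi_n\le\alpha$ for every ergodic $P\in\cS$. It is \emph{consistent} against a law $Q$ if $Q\phi_n\to1$.

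An \emph{evidence process} is a nondecreasing sequence of Borel functions $E_n=E_n(Y_1,\dots,Y_n)\in[0,\infty]$ whose limit satisfies
$$
PE_\infty\le1\qquad\text{for all }P\in\cS .
$$
This is a special kind of e-process; see \cite{rgvs}. The associated test rejects at time $n$ if $E_n\ge1/\alpha$. By Markov's inequality,
$$
P(\text{the test rejects for some }n)\le\alpha\qquad\text{for all }P\in\cS .
$$
We say that the process has \emph{power one} against $Q$ if $Q(E_\infty=\infty)=1$. The test is then consistent against $Q$ at every level $\alpha>0$, and $Q\perp P$ for every $P\in\cS$. A countable convex combination of evidence processes, with positive weights, is an evidence process. It has power one wherever one of its components does.

\medskip

\noindent{\it Notation:} For a vector $w$ of length $n$, let
$$
\hat w(\theta)=\sum_{t=1}^nw_te^{\ii t\theta},\qquad |w|_*=\sup_\theta|\hat w(\theta)|,\qquad \ip w\lambda=\sum_{t=1}^nw_t\lambda_t .
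$$
For a real sequence $\lambda$, let
$$
\fs\lambda n=\max\{\ip w\lambda:\ w\in\rr^n,\ |w|_*\le1\}.
$$
This is nondecreasing in $n$ and is at least $\max_{t\le n}|\lambda_t|$. Let $\cB$ be the linear space of real Fourier--Stieltjes sequences, and let $\lVert\nu\rVert$ be the total variation norm of $\nu$. Products and functions of sequences are taken coordinatewise.

The following two lemmas are standard; see \cite{eberlein,grenander}.

\begin{lem}\label{lem.norm}
(i) For each $n$, there is a measure $\nu_n$ with $\lVert\nu_n\rVert=\fs\lambda n$ and $\lambda_t=\int e^{\ii t\theta}\nu_n(\mathrm d\theta)$ for $1\le t\le n$. Moreover, $\lambda\in\cB$ if and only if $\sup_n\fs\lambda n<\infty$.

\noindent(ii) For $w\in\rr^n$, we have $|w\lambda|_*\le|w|_*\fs\lambda n$.

\noindent(iii) If $\xi$ is a stationary complex sequence, then $\lVert\ip w\xi\rVert_2\le|w|_*\lVert\xi_1\rVert_2$.
\end{lem}

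\begin{lem}\label{lem.gauss}
Let $I=\{1,\dots,n\}$ or $I=\nn$, and suppose that $\lambda_t=\int e^{\ii t\theta}\nu(\mathrm d\theta)$ for $t\in I$. For each $\sigma>0$, there is a centered stationary Gaussian sequence $X$ with variance $\sigma^2$ such that the laws of $(X_t)_{t\in I}$ and $(X_t+\lambda_t)_{t\in I}$ are equivalent, and their total variation distance is at most $\lVert\nu\rVert/(2\sigma)$.
\end{lem}

Finally, if $\lambda\in\cB$ is represented by $\nu$, then Wiener's lemma \cite{zygmund} gives
\begin{equation}\label{wiener}
\frac1N\sum_{t=1}^N\lambda_te^{-\ii t\theta}\to\nu\{\theta\},\qquad
\frac1N\sum_{t=1}^N\lambda_t^2\to\sum_\theta|\nu\{\theta\}|^2 .
\end{equation}
So the atoms of $\nu$ are determined by $\lambda$, although $\nu$ itself is not.

\section{Testing for regression coefficients}\label{sec.reg}

We begin with a finite-sample result, which identifies $\fs\lambda n$ as the strength of the signal when nothing is known about the dependence. Throughout,
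$$
f(x)=\frac{x}{1+x^2}.
$$

\begin{thm}\label{thm.finite}
Let $s=\fs\lambda n>0$, and let $w$ attain the maximum defining it.

\noindent(i) Consider the test which rejects when $\ip w{f(Y/(2s))}>1/6$. For every $P\in\cS$, its Type 1 error under $P$ and its Type 2 error under $P_\lambda$ are both at most
$$
576\,\ee\min\{1,\ X_1^2/(4s^2)\}.
$$

\noindent(ii) For every $\sigma>0$, there is a Gaussian $P\in\cS$ with variance $\sigma^2$ such that every test based on $n$ observations satisfies $P_\lambda\phi\le P\phi+s/(2\sigma)$.
\end{thm}

The Type 1 error in part (i) still depends on the scale of the noise. We remove this dependence by summing over scales. At the same time, we allow $\lambda$ to range over the span of several regressors.

\begin{thm}\label{thm.main}
(i) Let $V$ be a finite-dimensional space of real sequences. There is an evidence process, depending only on $V$, which has power one against $P_\lambda$ for every $\lambda\in V\setminus\cB$ and every $P\in\cS$.

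\noindent(ii) Let $\lambda\in\cB$, and let $\phi_n$ have asymptotic level $\alpha$. For every $\epsilon>0$, there is an ergodic $P\in\cS$ with $\liminf_nP_\lambda\phi_n\le\alpha+\epsilon$.
\end{thm}

If $V$ has dimension $p$, the process in part (i) has the form
\begin{equation}\label{eproc}
E_n=\frac1{3p}\sum_{r:\,n_r\le n}\ \sum_{J_r\le j<J_{r+1}}\ \sum_{l=1}^p\Big(\sum_{t=1}^{n_r}w_{r,l,t}\,f(2^{-j}Y_t)\Big)^2,
\end{equation}
where the integers $n_r,J_r$ and the weights $w_{r,l}$ are computed from the regressors alone.

Now let $Y_t=z_t^T\beta+X_t$, with fixed $z_t\in\rr^p$, and write $Zb$ for the sequence $(z_t^Tb)$. Then $\{b:E_n(Y-Zb)<1/\alpha\}$ covers $\beta$ for all $n$ simultaneously with probability at least $1-\alpha$, whatever the stationary noise. The same statistic yields an estimator.

\begin{cor}\label{cor.est}
Let $\mathcal C=\cS$ if $p=1$, and let $\mathcal C=\{P\in\cS:\ee\log(1+|X_1|)<\infty\}$ if $p>1$. There is an estimator of $\beta$ which is consistent for every $\beta\in\rr^p$ and every noise law in $\mathcal C$ if and only if $Zb\notin\cB$ for all $b\ne0$. In that case, any measurable minimizer of $b\mapsto E_n(Y-Zb)+|b|$ converges to $\beta$ almost surely.
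\end{cor}

\begin{example}[Polynomial and stationary regressors]
Sequences in $\cB$ are bounded, so the regressors $t,t^2,\dots,t^p$ satisfy the condition of Corollary \ref{cor.est}.

Next, let $z_t$ be a realization of a stationary $\alpha$-mixing sequence with positive definite covariance matrix $\Sigma$. By the Wiener--Wintner theorem \cite{ww}, almost surely $N^{-1}\sum_{t\le N}(z_t-\ee z_1)e^{-\ii t\theta}\to0$ for all $\theta$. If $Zb\in\cB$, then (\ref{wiener}), applied to the centered sequence, forces $b^T\Sigma b=0$. So the condition holds for almost every realization. The results then apply conditionally on the regressors, provided that these are independent of the noise. Independence is more than \cite{rt} assume; in exchange, the noise needs neither mixing nor a finite variance. \qed
\end{example}

By Lemma \ref{lem.gauss}, a sequence in $\cB$ cannot be detected in some noises, even by an oracle. We may still hope to do as well as the oracle. Say that $P$ \emph{separates} a set $K$ of sequences if, for every $\alpha>0$, there are tests $\phi_n$ with
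$$
\limsup_nP\phi_n\le\alpha\qquad\text{and}\qquad P_\lambda\phi_n\to1\ \text{ for all }\lambda\in K .
$$
These tests may depend on $P$, and they need not be valid for any other noise. For $K=\{\lambda\}$, separation means that $P_\lambda\perp P$.

\begin{thm}\label{thm.oracle}
Let $K\subset\rr^\nn$ be nonempty and compact in the product topology, and suppose that, as $N\to\infty$,
\begin{equation}\label{decay}
\sup_{\lambda\in K}\frac1N\sum_{t=1}^N\min\{1,|\lambda_t|\}\to0 .
\end{equation}
There is an evidence process, depending only on $K$, with the following property. For every ergodic $P\in\cS$, it has power one against all $P_\lambda$, $\lambda\in K$, if and only if $P$ separates $K$. If $K$ consists of one sequence, this holds for every $P\in\cS$.
\end{thm}

Countable unions of such sets $K$ are handled by taking convex combinations. We can now complete the classification. Call $\lambda$ \emph{adaptively detectable} if one evidence process has power one against $P_\lambda$ for every $P\in\cS$ such that $P_\lambda\perp P$.

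\begin{thm}\label{thm.class}
A real sequence is adaptively detectable unless it belongs to $\cB$ and its representing measure has an atom. In that case it is not adaptively detectable. Indeed, if $\phi_n$ is then consistent against $P_\lambda$ for every ergodic $P$ with $P_\lambda\perp P$, there is an ergodic $P'\in\cS$ with $\limsup_nP'\phi_n=1$.
\end{thm}

\begin{rem}
An atom at $\theta=0$ only reflects the unknown intercept, and it is removed by centering $\lambda$. Atoms elsewhere correspond to seasonal regressors such as $\cos(\theta t)$. These are therefore the only real obstruction to matching the oracle. \qed
\end{rem}

\section{Testing for monotone trend}\label{sec.mono}

We now suppose that $\lambda$ in (\ref{model}) is monotone, and write $\lambda_\infty$ for its limit.

\subsection{Trends of known shape}

If $\lambda$ is unbounded, Theorem \ref{thm.main} applies. If it is bounded, we may regard $X+\lambda_\infty$ as the noise and apply Theorem \ref{thm.oracle} to $K=\{\lambda-\lambda_\infty\}$. This proves the following.

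\begin{cor}\label{cor.mono}
For every monotone $\lambda$, there is an evidence process with the following property. If $\lambda$ is unbounded, it has power one against $P_\lambda$ for every $P\in\cS$. If $\lambda$ is bounded, it has power one against $P_\lambda$ for exactly those $P\in\cS$ for which $X+\lambda$ and $X+\lambda_\infty$ have singular laws.
\end{cor}

One might expect that only unbounded trends can be detected in every noise. This is false.

\begin{lem}\label{lem.mono}
Let $\lambda$ be nondecreasing, and let $\Delta_k=\lambda_{k+1}-\lambda_k$. If $\limsup_k\Delta_k\log k=\infty$, then $\lambda\notin\cB$. If $\sum_k\Delta_k\log(k+1)<\infty$, or if $\lambda$ is bounded and concave, then $\lambda\in\cB$.
\end{lem}

\begin{example}[A small trend which cannot be hidden]
Let $\lambda$ jump by $j^{-2}$ at time $2^{j^3}$, for $j\ge1$, and be constant otherwise. Its distance from its limit is of order $(\log t)^{-1/3}$. By Lemma \ref{lem.mono}, it is detected in every stationary noise. The concave trend $-1/\log\log(t+2)$ stays much farther from its limit, and yet there is a Gaussian noise in which even an oracle cannot detect it. \qed
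\end{example}

\begin{rem}
The triangular arrays of \cite{rt} behave differently. A Lipschitz function $g$ on $[0,1]$ extends to a compactly supported Lipschitz function, whose Fourier transform is integrable. Hence $\fs{g(\cdot/n)}n\le C_g$ for all $n$. By Theorem \ref{thm.finite}(ii), at every sample size, a test of level $\alpha$ over $\cS$ has power at most $\alpha+C_g/(2\sigma)$ in some Gaussian noise of variance $\sigma^2$. \qed
\end{rem}

\subsection{Trends of unknown shape}

Let $c=(c_t)$ be a positive sequence decreasing to zero. Let $\mathcal M(c)$ be the set of all bounded monotone sequences with
$$
\liminf_t|\lambda_\infty-\lambda_t|/c_t>0 .
$$
To obtain explicit conditions for consistency, we measure the memory of the noise. Let $F(x)=1/(1+e^{-x})$ and
$$
\gamma_k=\sup_{a,b\in\rr}\big|\cov\big(F(X_1+a),F(X_{1+k}+b)\big)\big| .
$$
We say that an ergodic $P\in\cS$ has \emph{memory at most} $H$ if either $H=1/2$ and $\sum_k\gamma_k<\infty$, or $1/2<H<1$ and $\gamma_k=O(k^{2H-2})$. The first case includes every sequence with summable $\alpha$-mixing coefficients, and hence every stationary sequence satisfying the mixing condition of \cite{rt}. The second includes fractional Gaussian noise with Hurst index $H$, because for Gaussian sequences $\gamma_k$ is bounded by the absolute autocorrelation. This condition is used only for power, and plays no part in validity.

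\begin{thm}\label{thm.unknown}
There is an evidence process, depending only on $c$, which has power one against $P_\lambda$ in each of the following cases.

\noindent(i) $\lambda$ is any unbounded monotone sequence, and $P\in\cS$ is arbitrary.

\noindent(ii) $\lambda\in\mathcal M(c)$, and $P$ has memory at most $H$ for some $H\in[1/2,1)$ such that
\begin{equation}\label{series}
\sum_{t\ge1}t^{1-2H}c_t^2=\infty .
\end{equation}

\noindent Conversely, suppose that the series in (\ref{series}) converges and that $P$ is fractional Gaussian noise with index $H$ (i.i.d.\ Gaussian noise if $H=1/2$). Then $P_{-c}$ is equivalent to $P$, so no test with $\limsup_nP\phi_n<1$ is consistent against $P_{-c}$.
\end{thm}

\begin{example}[Comparison with least squares]
Let $c_t=(t\log(t+1))^{-1/2}$ and $\lambda=-c$. The centering term in Theorem 4.1 of \cite{rt} is at most $n^{-1/2}\sum_{t\le n}c_t\to0$. So, under the conditions of that theorem, the least squares slope has the same limit law as under the null hypothesis. The test of Theorem \ref{thm.unknown} has power one against this trend for every noise with summable mixing coefficients, while remaining valid for all stationary noise. For the same noises it has power one against the trends $b\,t^{-\gamma}$, $b\neq0$, $0<\gamma<1/2$, which are of the type shown in \cite{bgw} to imitate the Hurst effect. \qed
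\end{example}

In Theorem \ref{thm.unknown} the sequence $c$ is chosen in advance. Our last result shows that this cannot be avoided, even when the noise law is known.

\begin{thm}\label{thm.none}
Let $P$ be the law of i.i.d.\ standard Gaussian noise, and suppose that $\limsup_nP\phi_n\le\alpha$. For every $\epsilon>0$, there is a sequence $\lambda$ increasing to zero with $\sum\lambda_t^2=\infty$ and $\liminf_nP_\lambda\phi_n\le\alpha+\epsilon$.
\end{thm}

\section{Conclusions}

For a fixed sequence of means, stationarity alone is enough for a complete description of when a given signal can be detected. Detection in every noise is decided by whether the signal is a Fourier--Stieltjes sequence. When it is, a test valid for all stationary noise matches the oracle unless the signal has an almost periodic component. For monotone trends, not knowing the noise law costs nothing in terms of consistency, whereas not knowing the shape of the trend does have a cost.

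These results have limits. The tests are conservative rather than exact, and the constants have not been tuned for use in practice. Theorem \ref{thm.oracle} gives no bound on the time to detection. When the mixing and moment conditions of \cite{rt} are credible, their tests have explicit local power, which we do not claim for ours. We also do not know whether the logarithmic moment in Corollary \ref{cor.est} is needed when $p>1$.

\appendix
\renewcommand{\thesection}{S}
\section{Supplement: proofs}

\subsection{Proofs for Section \ref{sec.prelim}}

\begin{proof}[Proof of Lemma \ref{lem.norm}]
(i) For complex $w$ we have $|\bar w|_*=|w|_*$, so $|\mathrm{Re}(\zeta w)|_*\le|w|_*$ whenever $|\zeta|=1$. Therefore the functional $\hat w\mapsto\ip w\lambda$, on complex trigonometric polynomials with frequencies $1,\dots,n$, has norm $\fs\lambda n$. The Hahn--Banach and Riesz theorems give $\nu_n$. If these norms are bounded, any weak$^*$ limit point of $\nu_n$ represents $\lambda$. Conversely, if $\nu$ represents $\lambda$, then $\fs\lambda n\le\lVert\nu\rVert$.

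(ii) We have $\widehat{w\lambda}(\theta)=\int\hat w(\theta+\eta)\,\nu_n(\mathrm d\eta)$.

(iii) We may assume that $\lVert\xi_1\rVert_2<\infty$. By Herglotz's theorem, $\ee|\ip w\xi|^2=\int|\hat w|^2\dd m$ for a positive measure $m$ of total mass $\ee|\xi_1|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.gauss}]
We may assume that $\nu\ne0$. Let the spectral measure of $X$ be the symmetrization of $\sigma^2|\nu|/\lVert\nu\rVert$. For real $w$ with finite support in $I$, the function $|\hat w|$ is even, and so
$$
\ip w\lambda^2\le\lVert\nu\rVert\int|\hat w|^2\dd|\nu|=\frac{\lVert\nu\rVert^2}{\sigma^2}\var\ip wX .
$$
The Cameron--Martin theorem \cite{bogachev} states that, if $\ip w\lambda^2\le h^2\var\ip wX$ for all such $w$, then the two laws are equivalent and their log-likelihood ratio is Gaussian with variance at most $h^2$. Their total variation distance is then at most $h/2$.
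\end{proof}

\subsection{Proofs of Theorems \ref{thm.finite} and \ref{thm.main} and Corollary \ref{cor.est}}

For a stationary sequence $X$, let $\rho(X)=\lVert\min\{1,|X_1|\}\rVert_2$.

\begin{lem}\label{lem.key}
Let $w,e_1,\dots,e_p\in\rr^n$ satisfy $|w|_*\le1$ and $\fs{e_l}n\le1$. Let $U=\{\sum_lu_le_l:\max_l|u_l|\le1/(2p)\}$. Then
\begin{equation}\label{bias}
|\ip w{f(z)}-\ip wz|\le\tfrac43\fs zn^3\qquad\text{for }z\in U,
\end{equation}
and, for every stationary $X$,
\begin{equation}\label{noise}
\Big\lVert\sup_{z\in U}\big|\ip w{f(X+z)-f(z)}\big|\Big\rVert_2\le4\rho(X).
\end{equation}
\end{lem}

\begin{proof}
For $z\in U$ we have $|z_t|\le\fs zn\le1/2$. By Lemma \ref{lem.norm}(ii), $|\ip w{z^m}|\le|wz^m|_*\le\fs zn^m$. The expansion $f(z)=z-z^3+z^5-\cdots$ now gives (\ref{bias}).

Let $R(x)=1/(x+\ii)$. For real $x$ we have $f(x)=\mathrm{Re}\,R(x)$, $|R(x)|\le1$ and $|R(x)-R(0)|\le\min\{1,|x|\}$. Also $R(x+v)=\sum_{m\ge0}(-v)^mR(x)^{m+1}$ for $|v|<1$. Hence
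$$
\ip w{f(X+z)-f(z)}=\mathrm{Re}\sum_{m\ge0}(-1)^m\ip{wz^m}{\xi^{(m)}},
$$
where $\xi^{(m)}_t=R(X_t)^{m+1}-R(0)^{m+1}$ is stationary and $\lVert\xi_1^{(m)}\rVert_2\le(m+1)\rho(X)$. Expanding $z^m$ gives
$$
\sup_{z\in U}|\ip{wz^m}{\xi^{(m)}}|\le(2p)^{-m}\sum_{l_1,\dots,l_m}|\ip{we_{l_1}\cdots e_{l_m}}{\xi^{(m)}}| .
$$
By Lemma \ref{lem.norm}(ii) and (iii), each of the $p^m$ summands has $L^2$-norm at most $(m+1)\rho(X)$. Since $\sum_m(m+1)2^{-m}=4$, we obtain (\ref{noise}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.finite}]
Let $T$ be the test statistic and $\rho=\rho(X/(2s))$. Under $P$, Lemma \ref{lem.norm}(iii) gives $\lVert T\rVert_2\le\rho$. Apply Lemma \ref{lem.key} with $p=1$, $e_1=\lambda/s$ and $z=e_1/2$. Then $\ip w{f(z)}\ge1/2-1/6=1/3$, and under $P_\lambda$ we have $\lVert T-\ip w{f(z)}\rVert_2\le4\rho$. Chebyshev's inequality gives (i). Part (ii) follows from Lemmas \ref{lem.norm}(i) and \ref{lem.gauss}.
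\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
(i) \emph{Construction.} We may assume that $V\not\subset\cB$. Let $p=\dim V$. Since $V\cap\cB$ is a subspace, $V\setminus\cB$ is open in $V$. Choose nonempty compact sets $K_1\subset K_2\subset\cdots$ in $V\setminus\cB$ such that every compact subset of $V\setminus\cB$ lies in one of them.

Set $n_0=J_1=0$. Given $J_r$, the open sets $\{\lambda\in V:\fs\lambda n>2^{J_r}\}$ increase with $n$, and they cover $K_r$ by Lemma \ref{lem.norm}(i). So there is $n_r>n_{r-1}$ with $\fs\lambda{n_r}>2^{J_r}$ on $K_r$. For $\lambda\in K_r$, let $j_r(\lambda)\ge J_r$ be the integer $j$ such that
\begin{equation}\label{scale}
\frac1{4p}<2^{-j}\fs\lambda{n_r}\le\frac1{2p}.
\end{equation}
Choose $J_{r+1}>\max_{K_r}j_r$.

Consider the image of $V$ in $\rr^{n_r}$, with the norm $\fs\cdot{n_r}$. By Auerbach's lemma, it has a basis of unit vectors $e_{r,l}$ whose coordinate functionals have norm one. By the Hahn--Banach theorem, these functionals are of the form $\ip{w_{r,l}}\cdot$ with $|w_{r,l}|_*=1$. If the image has dimension less than $p$, set the remaining $e_{r,l}$ and $w_{r,l}$ equal to zero. Every $z$ in the image satisfies $z=\sum_l\ip{w_{r,l}}ze_{r,l}$, and hence
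\begin{equation}\label{auerbach}
\fs z{n_r}/p\le\max_l|\ip{w_{r,l}}z|\le\fs z{n_r}.
\end{equation}
Define $E_n$ by (\ref{eproc}).

\emph{Validity.} Since $|f(x)|\le\min\{|x|,1/|x|\}$, we have $\sum_{j\ge0}f(2^{-j}x)^2\le8/3$ for all $x$. Each $j$ occurs in (\ref{eproc}) for only one $r$. So Lemma \ref{lem.norm}(iii) gives, for every $P\in\cS$,
$$
PE_\infty\le\frac13\sum_{j\ge0}\ee f(2^{-j}X_1)^2\le1 .
$$

\emph{Power.} Let $U_r$ be the set $U$ of Lemma \ref{lem.key} formed from the $e_{r,l}$. For $J_r\le j<J_{r+1}$, let
$$
\eta_j=\max_l\sup_{z\in U_r}\big|\ip{w_{r,l}}{f(2^{-j}X+z)-f(z)}\big| .
$$
By (\ref{noise}) and dominated convergence, $\lVert\eta_j\rVert_2\le4p\,\rho(2^{-j}X)\to0$.

Let $\lambda\in K_r$, $j=j_r(\lambda)$ and $z=2^{-j}\lambda$. By (\ref{scale}) and (\ref{auerbach}), $z\in U_r$. By (\ref{bias}), for some $l$,
$$
|\ip{w_{r,l}}{f(z)}|\ge\fs z{n_r}\Big(\frac1p-\frac1{3p^2}\Big)\ge\frac1{6p^2}.
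$$
Consequently, on the event
\begin{equation}\label{good}
\eta_{j_r(\lambda)}\le1/(12p^2),
\end{equation}
the terms with index $r$ contribute at least $(3p)^{-1}(12p^2)^{-2}$ to $E_\infty(X+\lambda)$. For fixed $\lambda\in V\setminus\cB$, the probability of (\ref{good}) tends to one as $r\to\infty$. So almost surely (\ref{good}) occurs for infinitely many $r$, and $E_\infty(X+\lambda)=\infty$.

(ii) By Lemma \ref{lem.gauss}, there is a Gaussian $P\in\cS$ within total variation distance $\epsilon$ of $P_\lambda$. Let $P=\int P^\omega\dd\omega$ be its ergodic decomposition. Applying Fatou's lemma in both directions,
$$
\int\liminf_nP^\omega_\lambda\phi_n\dd\omega\le\liminf_nP_\lambda\phi_n\le\epsilon+\int\limsup_nP^\omega\phi_n\dd\omega\le\alpha+\epsilon .
$$
So some component $P^\omega$ has the stated property.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.est}]
Suppose that $Zb\in\cB$ with $b\ne0$. Lemma \ref{lem.gauss} gives a Gaussian $P$ equivalent to $P_{Zb}$. An estimator tending to $0$ in probability under $P$ also does so under $P_{Zb}$, so it is not consistent.

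Otherwise, let $V=\{Zb:b\in\rr^p\}$, and let $K\subset V\setminus\{0\}$ be compact. We claim that almost surely, for infinitely many $r$, (\ref{good}) holds for all $\lambda\in K$ at once. If $p=1$, the number of values taken by $j_r$ on $K$ is bounded in $r$, so the probability of this event tends to one. If $\ee\log(1+|X_1|)<\infty$, then $\sum_j\rho(2^{-j}X)^2<\infty$, so $\eta_j\to0$ almost surely. This proves the claim, and hence $\inf_{\lambda\in K}E_n(X+\lambda)\to\infty$ almost surely.

The criterion $E_n(Y-Zb)+|b|$ is continuous and coercive in $b$. Its value at $\beta$ is at most $E_\infty(X)+|\beta|$, which is almost surely finite. So the minimizers are bounded, and they eventually avoid each set $\{b:1/m\le|b-\beta|\le m\}$, $m\in\nn$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm.oracle} and \ref{thm.class}}

Let $S$ be the shift on $\rr^\nn$, and let $A_Ng=N^{-1}\sum_{j=0}^{N-1}g\circ S^j$. Call $g$ a \emph{local function}, with constants $(k,L)$, if
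$$
|g(x)-g(y)|\le L\sum_{t\le k}\min\{1,|x_t-y_t|\}.
$$
Sums, products and shifts of local functions are local. So are Lipschitz functions of a local function, and suprema of uniformly bounded families with common constants.

We first record an elementary case of the square function inequality of \cite{jor}.

\begin{lem}\label{lem.square}
Let $P\in\cS$ and $g\in L^2(P)$, and let the positive integers $N_l$ satisfy $N_l\ge2N_{l-1}$. Then $\sum_{l\ge1}\lVert A_{N_l}g-A_{N_{l-1}}g\rVert_2^2\le81\lVert g\rVert_2^2$.
\end{lem}

\begin{proof}
For $|\theta|\le\pi$, let $m_N(\theta)=N^{-1}\sum_{j<N}e^{\ii j\theta}$. Then $|m_N-1|\le N|\theta|/2$ and $|m_N|\le\pi/(N|\theta|)$. Hence
$$
\sum_l\big|m_{N_l}(\theta)-1\{N_l|\theta|\le1\}\big|^2\le\tfrac43\big(\tfrac14+\pi^2\big)\le16 .
$$
The indicator changes value at most once as $l$ increases. Therefore $\sum_l|m_{N_l}-m_{N_{l-1}}|^2\le(4+1+4)^2$. Now integrate against the spectral measure of $(g\circ S^j)$.
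\end{proof}

The next lemma is the main step. It constructs a weight which equals one when certain ergodic averages are negative, and which hardly reacts to adding a sequence from $K$. Averaging over time scales is used for a related purpose in the prediction of arbitrary sequences \cite{drucker}.

\begin{lem}\label{lem.select}
Let $K$ satisfy (\ref{decay}), and let $0<\delta<1$. Let $\mathcal D$ be a nonempty family of local functions with common constants, all bounded by $2$ in absolute value. There is a local function $a$ with values in $[0,1]$ such that

\noindent(i) $P(aD)\le\delta$ for all $P\in\cS$ and $D\in\mathcal D$;

\noindent(ii) $|a(x+\lambda)-a(x)|\le\delta$ for all $x\in\rr^\nn$ and $\lambda\in K$;

\noindent(iii) $a(x)=1$ whenever $\sup_{D\in\mathcal D}A_ND(x)\le-\delta$ for all $N\ge1/\delta$.
\end{lem}

\begin{proof}
Define the local functions
$$
h_N=\min\Big\{1,\ \delta^{-1}\Big(-\sup_{D\in\mathcal D}A_ND\Big)_+\Big\}.
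$$
If $(k,L)$ are the common constants, then
$$
|h_N(x+\lambda)-h_N(x)|\le\frac{Lk}{\delta N}\sum_{t\le N+k}\min\{1,|\lambda_t|\}.
$$
By (\ref{decay}), there is $N_0\ge1/\delta$ such that this is at most $\delta$ for all $N\ge N_0$ and $\lambda\in K$. Choose integers $q\ge16/\delta^2$ and $m\ge(36/\delta)^2$. Set $N_l=N_0q^l$ and
$$
a=\frac1m\sum_{l=1}^mh_{N_l}.
$$
Then (ii) and (iii) hold.

To prove (i), note that $|A_ND\circ S^j-A_ND|\le4j/N$, so that $|h_N\circ S^j-h_N|\le4j/(\delta N)$. By stationarity, for $M\le N$,
$$
P(h_ND)=\frac1M\sum_{j<M}P\big[(h_N\circ S^j)(D\circ S^j)\big]\le P(h_NA_MD)+\frac{8M}{\delta N}.
$$
By construction, $h_NA_ND\le0$ everywhere. Therefore
$$
P(h_ND)\le\lVert A_MD-A_ND\rVert_2+\frac{8M}{\delta N}.
$$
Take $M=N_{l-1}$ and $N=N_l$, and average over $l$. By Lemma \ref{lem.square} and the Cauchy--Schwarz inequality, $P(aD)\le18/\sqrt m+8/(\delta q)\le\delta$.
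\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.oracle}]
If an evidence process has power one against all $P_\lambda$, $\lambda\in K$, then its tests show that $P$ separates $K$. We prove the converse in five steps.

\emph{Step 1: candidate tests.} Let $\mathcal L$ be the convex set of local functions with values in $[0,1]$. Fix a countable set $\Phi\subset\mathcal L$ with the following property: every member of $\mathcal L$ which depends on the first $k$ coordinates is a locally uniform limit of members of $\Phi$ which depend on those coordinates. For $\phi\in\mathcal L$, put
$$
g_{\phi,\lambda}(x)=\phi(x)+1-\phi(x+\lambda).
$$
Then $Pg_{\phi,\lambda}$ is the sum of the two error probabilities of $\phi$. We claim that, if $P$ separates $K$, then
\begin{equation}\label{minimax}
\inf_{\phi\in\Phi}\ \sup_{\lambda\in K}Pg_{\phi,\lambda}=0 .
\end{equation}
The argument is that of Kraft and Le Cam \cite{kraft}. Let $\pi$ be a probability measure on $K$, and let $P_\pi=\int P_\lambda\,\pi(\mathrm d\lambda)$. Separation and dominated convergence give $P_\pi\perp P$. Since $\mathcal L$ is dense in $L^1(P+P_\pi)$ among functions with values in $[0,1]$,
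$$
\inf_{\phi\in\mathcal L}\int Pg_{\phi,\lambda}\,\pi(\mathrm d\lambda)=0 .
$$
This integral is affine in $\phi$. It is affine and weakly continuous in $\pi$, which ranges over a compact convex set. By the minimax theorem \cite{fan}, the maximum over $\pi$ and the infimum over $\phi$ may be interchanged, which gives (\ref{minimax}) with $\mathcal L$ in place of $\Phi$. For each $k$, the $k$-dimensional marginals of $P$ and of the $P_\lambda$, $\lambda\in K$, form a tight family. Hence (\ref{minimax}) holds as stated.

\emph{Step 2: construction.} Let $\psi_1,\psi_2,\dots$ be a list in which every member of $\Phi$ appears infinitely often. We define local functions $a_k$ and $B_k$ recursively, starting from $B_0=1$. Given $B_{k-1}$, with values in $[0,1]$, let $a_k$ be the function provided by Lemma \ref{lem.select} for
$$
\mathcal D_k=\{g_{\psi_k,\lambda}-B_{k-1}:\lambda\in K\},\qquad\delta=2^{-k}.
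$$
Then set $B_k=B_{k-1}(1-a_k/2)$. Thus $\psi_k$ is used when its empirical error is below the empirical average of a budget $B_{k-1}$, and each use reduces the budget. Choose increasing integers $n_k$ such that $a_k\psi_k$ depends only on the first $n_k$ coordinates, and let
$$
E_n=\frac13\sum_{k:\,n_k\le n}a_k\psi_k .
$$
None of these choices depends on $P$.

\emph{Step 3: the total error is bounded.} We have $\sum_ka_kB_{k-1}=2\sum_k(B_{k-1}-B_k)\le2$. So Lemma \ref{lem.select}(i) gives, for every $P\in\cS$ and $\lambda\in K$,
\begin{equation}\label{total}
\sum_kP(a_kg_{\psi_k,\lambda})\le\sum_k\big[P(a_kB_{k-1})+2^{-k}\big]\le3 .
\end{equation}
Since $\psi_k\le g_{\psi_k,\lambda}$, it follows that $PE_\infty\le1$. So $E_n$ is an evidence process.

\emph{Step 4: the weights have infinite sum.} Let $P$ be ergodic and separate $K$. Let $B_\infty=\lim_kB_k$, and suppose for a contradiction that $b=PB_\infty>0$. By (\ref{minimax}), there is $\phi\in\Phi$ with $\sup_{\lambda\in K}Pg_{\phi,\lambda}<b/2$. The family $\{g_{\phi,\lambda}:\lambda\in K\}$ is totally bounded in the supremum norm, so the ergodic theorem holds uniformly over it. Hence, for $P$-almost every $x$, there is $N(x)$ such that
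$$
\sup_{\lambda\in K}A_N(g_{\phi,\lambda}-B_\infty)(x)\le-b/2\qquad\text{for all }N\ge N(x).
$$
Since $B_{k-1}\ge B_\infty$, the same bound holds for $\sup_{D\in\mathcal D_k}A_ND(x)$, simultaneously for all $k$ with $\psi_k=\phi$. By Lemma \ref{lem.select}(iii), $a_k(x)=1$ for all sufficiently large such $k$. Then $B_\infty=0$ almost surely, contradicting $b>0$. We conclude that $PB_\infty=0$. Since $B_\infty=\prod_k(1-a_k/2)$, this means that $\sum_ka_k(X)=\infty$ almost surely.

\emph{Step 5: power one.} Let $P$ be as in Step 4, and fix $\lambda\in K$. By Lemma \ref{lem.select}(ii),
$$
3E_\infty(X+\lambda)\ge\sum_ka_k(X)\psi_k(X+\lambda)-1 .
$$
Moreover, $\psi_k(X+\lambda)\ge1-g_{\psi_k,\lambda}(X)$. The series $\sum_ka_k(X)$ diverges almost surely by Step 4, while $\sum_ka_k(X)g_{\psi_k,\lambda}(X)$ converges almost surely by (\ref{total}). Hence $E_\infty(X+\lambda)=\infty$ almost surely.

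Finally, let $K=\{\lambda\}$, and let $P\in\cS$ satisfy $P_\lambda\perp P$. Choose a set $G$ with $P(G)=0$ and $P_\lambda(G)=1$. The same equalities hold for almost every ergodic component of $P$. So the process has power one for almost every component, and therefore for $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.class}]
If $\lambda\notin\cB$, apply Theorem \ref{thm.main}(i). If $\lambda\in\cB$ and $\nu$ has no atoms, then $K=\{\lambda\}$ satisfies (\ref{decay}) by (\ref{wiener}), and Theorem \ref{thm.oracle} applies.

Now suppose that $v=\nu\{\theta\}\ne0$. By Lemma \ref{lem.gauss}, there is a centered Gaussian $P\in\cS$ equivalent to $P_\lambda$. Let
$$
u(x)=\lim_N\frac1N\sum_{t\le N}x_te^{-\ii t\theta}.
$$
This limit exists $P$-almost surely, by the ergodic theorem for the product of $S$ with a rotation. Its modulus is shift invariant, and $u(x+\lambda)=u(x)+v$ by (\ref{wiener}). The equality $|u(X)+v|=|u(X)|$ means that $2\,\mathrm{Re}(\bar vu(X))=-|v|^2$. This has probability zero, since the left side is a centered, possibly degenerate, Gaussian variable.

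It follows that, for almost every ergodic component $P^\omega$, the function $|u|$ equals a constant $P^\omega$-almost surely and differs from that constant $P^\omega_\lambda$-almost surely. Hence $P^\omega_\lambda\perp P^\omega$. If $\phi_n$ is consistent against all these laws $P^\omega_\lambda$, then $P_\lambda\phi_n\to1$. By equivalence, $P\phi_n\to1$. By Fatou's lemma, $\limsup_nP^\omega\phi_n=1$ for almost every $\omega$.
\end{proof}

\subsection{Proofs for Section \ref{sec.mono}}

\begin{proof}[Proof of Lemma \ref{lem.mono}]
Let $w_{k+j}=-w_{k+1-j}=1/(2j-1)$ for $1\le j\le k$. Then
$$
|\hat w(\theta)|=2\Big|\sum_{j\le k}\frac{\sin((2j-1)\theta/2)}{2j-1}\Big|,
$$
which is bounded uniformly in $k$ and $\theta$. By monotonicity, $\ip w\lambda\ge\frac12\Delta_k\log k$. The first claim follows from Lemma \ref{lem.norm}(i).

For the second claim, let $d=\lambda_\infty-\lambda$, so that $d_t=\sum_k\Delta_k1\{t\le k\}$. The sequence $1\{t\le k\}$ is represented by the Dirichlet kernel, whose $L^1$-norm is $O(\log(k+1))$. This settles the case of a convergent series. If $\lambda$ is bounded and concave, then $d$, extended by $d_0=2d_1-d_2$, is convex and tends to zero. Such a sequence consists of the cosine coefficients of an integrable function \cite[Chapter V]{zygmund}. Finally, constant sequences belong to $\cB$.
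\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.unknown}]
It suffices to treat nondecreasing trends, since the construction may also be applied to $-Y$ and the two processes averaged. If $\lambda$ is bounded, we absorb $\lambda_\infty$ into the noise, which does not alter $\gamma_k$. We then write $\lambda=-d$, where $d$ decreases to zero. Let $\mu=\ee F(X_1)$. Since $F'>0$, for each $M$ there is $\kappa_M>0$ such that
\begin{equation}\label{drift}
\ee F(X_1-v)\le\mu-\kappa_Mv\qquad\text{for }0\le v\le M .
\end{equation}
The required process is a convex combination of those constructed in Steps 1 and 2.

\emph{Step 1: trends with $\sup_td_t\log(t+1)<\infty$.} If such a trend is in $\mathcal M(c)$, it lies in one of the sets
$$
K_m=\{-d:\ c_t/m\le d_t\le m/\log(t+1)\text{ for all }t\},\qquad m\in\nn .
$$
These are compact and satisfy (\ref{decay}). By Theorem \ref{thm.oracle}, it suffices to show that $P$ separates each nonempty $K_m$ under the conditions of (ii). Let
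$$
w_t=t^{1-2H}c_t,\qquad V_n=\sum_{t\le n}w_tc_t,\qquad T_n=\sum_{t\le n}w_t\big(\mu-F(Y_t)\big).
$$
By (\ref{series}), $V_n\to\infty$. The mean of $T_n$ is zero under $P$. By (\ref{drift}), it is at least $\kappa_{2m}V_n/m$ under $P_\lambda$ for $\lambda\in K_m$.

For the variance, take $s=0$ if $H=1/2$, and $s=H$ otherwise. Then $\sum_u\gamma_{|t-u|}(t/u)^s\le Ct^{2H-1}$. For $H>1/2$, this is seen by summing separately over $u<t/2$, $t/2\le u\le2t$ and $u>2t$. Since $2w_tw_u\le w_t^2(t/u)^s+w_u^2(u/t)^s$, under either law
$$
\var(T_n)\le\sum_{t,u\le n}w_tw_u\gamma_{|t-u|}\le C\sum_{t\le n}w_t^2t^{2H-1}=CV_n .
$$
So the tests $1\{T_n>V_n^{3/4}\}$ show that $P$ separates $K_m$.

\emph{Step 2: unbounded trends and slowly converging trends.} Let $G$ be an event depending on the first $k$ coordinates. If $n\ge k$ and $y\in G$, let
$$
p_n^G(y)=\min_{N\le n-k+1}A_N1_G(y).
$$
Otherwise let $p_n^G(y)=1$. The maximal ergodic theorem \cite{petersen} states that $P(g1_\Gamma)\ge0$ for every $P\in\cS$ and integrable $g$, where $\Gamma=\{\sup_NA_Ng>0\}$. Taking $g=v-1_G$, with $0<v\le1$, gives $P(p_\infty^G<v)\le v$. Hence $\frac12(p_n^G)^{-1/2}$ is an evidence process. We sum these processes over the events
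$$
G=\Big\{2^{-j}\sum_{t\le2^j}F(y_t)\le u/l\Big\},\qquad j\ge1,\quad1\le u<l,
$$
where $j,u,l$ are integers. The weights are $\frac12j^{-2}l^{-3}$, and their total is less than one.

Suppose that $\lambda_t\to\infty$. For each such $G$, the probability that $S^tY\in G$ tends to zero, so $\inf_NA_N1_G(Y)=0$ almost surely. Since $F<1$, the sequence $Y$ belongs to at least one $G$. For that $G$ we have $p^G_\infty=0$. This proves (i).

Suppose next that $P$ has memory at most $H$ and that $\sup_td_t\log(t+1)=\infty$. By monotonicity, $d_{2^j}\ge1/j$ for infinitely many $j$. For large such $j$, take $l=j^2$, and choose $u$ with
$$
\mu-\frac{2\kappa_1}{3j}\le\frac ul\le\mu-\frac{\kappa_1}{2j}.
$$
Let $G$ be the corresponding event, and let $\epsilon_j=j^22^{-j(2-2H)}$. An average of $2^j$ consecutive terms $F(X_t-v)$ has variance $O(2^{-j(2-2H)})$, uniformly in $v$. Since $Y_t\le X_t-1/j$ for $t\le2^j$, Chebyshev's inequality and (\ref{drift}) show that $Y\in G$ with probability $1-O(\epsilon_j)$. Since $d_t\to0$, the ergodic theorem gives, almost surely,
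$$
\limsup_NA_N1_G(Y)\le P\Big(2^{-j}\sum_{t\le2^j}F(X_t)\le\mu-\frac{\kappa_1}{3j}\Big)=O(\epsilon_j).
$$
So, with probability $1-O(\epsilon_j)$, the limit $E_\infty$ is at least a constant multiple of $j^{-8}\epsilon_j^{-1/2}$. This bound tends to infinity, and hence $E_\infty=\infty$ almost surely. Together with Step 1, this proves (ii).

\emph{Step 3: the converse.} Let $\hat c_n(\theta)=\sum_{t\le n}c_te^{\ii t\theta}$. For $\pi/(m+1)<|\theta|\le\pi/m$, summation by parts gives $|\hat c_n(\theta)|\le3\sum_{t\le m}c_t$. Also $(\sum_{t\le m}c_t)^2\le2m^{1/2}\sum_{t\le m}t^{1/2}c_t^2$. Therefore, uniformly in $n$,
$$
\int_{-\pi}^\pi|\hat c_n(\theta)|^2|\theta|^{2H-1}\dd\theta\le C\sum_mm^{-1/2-2H}\sum_{t\le m}t^{1/2}c_t^2\le C'\sum_tt^{1-2H}c_t^2<\infty .
$$
The spectral density of fractional Gaussian noise is at least a constant multiple of $|\theta|^{1-2H}$. By Parseval's identity and the Cauchy--Schwarz inequality, $\ip wc^2\le C''\var\ip wX$ for all finitely supported $w$. The Cameron--Martin theorem now shows that $P_{-c}$ and $P$ are equivalent.
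\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.none}]
We use the second moment method for mixtures \cite{ingster}. Let $v_k=(2^{-k}1\{t\le4^k\})_{t\ge1}$, so that $\ip{v_k}{v_l}=2^{-|k-l|}$. Fix an integer $M$. Let $k_r$, $r\ge1$, be independent and uniform on the integers in $[M4^r,2M4^r)$, and let $d=\sum_rv_{k_r}$. Every realization of $d$ decreases to zero. Since the $v_k$ are nonnegative unit vectors, $\sum_td_t^2=\infty$.

Let $Q$ be the mixture of the laws $P_{-d}$. Let $d'$ be an independent copy of $d$, with indices $k'_r$. On the first $n$ coordinates, the second moment of $\mathrm dQ/\mathrm dP$ under $P$ equals
$$
\ee\exp\Big(\sum_{t\le n}d_td_t'\Big)\le\ee\exp\Big(\sum_{r,s}2^{-|k_r-k_s'|}\Big).
$$
For $r\ne s$ we have $|k_r-k'_s|\ge M4^{\max(r,s)}/2$. So the terms with $r\ne s$ sum to at most a number $\eta_M$, where $\eta_M\to0$ as $M\to\infty$. Since $e^x\le1+2x$ on $[0,1]$, we also have $\ee\exp(2^{-|k_r-k'_r|})\le1+6/(M4^r)$. By independence, the second moment is at most $\exp(\eta_M+2/M)$ for every $n$.

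For large $M$, it follows that $Q\phi_n\le P\phi_n+\epsilon$ for all $n$. By Fatou's lemma, the average over $d$ of $\liminf_nP_{-d}\phi_n$ is at most $\alpha+\epsilon$. So some realization $\lambda=-d$ has the stated property.
\end{proof}

\end{document}
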